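# A Short Proof of the Doubled Convergence Rate of Surrogate Posteriors under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian inverse problems, a costly forward model is often replaced by a surrogate. For Gaussian measurement errors and a uniform prior, Birolleau, Poëtte and Lucor stated that the Kullback-Leibler divergence between the exact and the approximate posterior is at most a constant times the *square* of the $L^2$ error of the surrogate.

We prove this in a few lines, from the inequality $\log s\le s-1$ and one Taylor estimate for $e^{-t^2/2}$. The errors are still assumed additive, independent, centered and Gaussian with known variance. The prior may be any probability measure, with the $L^2$ norm weighted by it, and the models need not be bounded. The constant is explicit.

A step function example shows that the exponent is optimal and that the constant cannot in general be lowered by more than a factor of two. The same example shows that one step of the original proof is invalid, so the present argument also repairs that proof.

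**AMS subject classifications:** 62F15, 65C20, 94A17

**Key words:** Bayesian inverse problems, surrogate models, Kullback-Leibler divergence, convergence rate.

## 1 Introduction

Sampling the posterior distribution of an inverse problem takes many evaluations of the forward model. When each evaluation requires solving a differential equation, it is common to substitute a cheap *surrogate*, such as a Polynomial Chaos expansion. One then has to know how the error of the surrogate affects the posterior. Estimates that need only the mean square error are particularly useful, since polynomial surrogates of a discontinuous response cannot converge uniformly.

Marzouk and Xiu [7] showed that $L^2$ convergence of the surrogate implies convergence of the posterior in Kullback-Leibler (KL) divergence, with a bound of first order in the $L^2$ error. The main theoretical result of Birolleau, Poëtte and Lucor [1, Proposition 4.2] is a bound of *second* order, for Gaussian errors and a uniform prior. Their argument uses the Jeffreys divergence, the inequalities of Pinsker and Hölder, and four lemmas that control the normalization constants. A doubled rate was also reported by Yan and Zhang [10]. For that work we rely on the account of Yan and Zhou [11, Sections 1 and 3.3], who follow its framework and assume that the exact and approximate models are uniformly bounded.

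Several other stability estimates are related. Sprungk [8] bounds the KL divergence to first order in the $L^1$ error of the log-likelihood, see also Cvetković and Lie [3]. Stuart and Teckentrup [9] bound the Hellinger distance, whose square controls the KL divergence only under further conditions on the ratio of the densities [5]. The chain rule for the KL divergence gives a second order bound *on average over the data*, see Duong, Helin and Rojo-Garcia [4, proof of Lemma 3.8 and Section 4]. The result of [1], by contrast, concerns each fixed set of data.

In this paper, we prove the result of [1] without auxiliary lemmas, for the same Gaussian errors and any prior. The divergence is the sum of a likelihood term and a normalization term. Each is of first order in the error, but their first order parts are opposite, so it suffices to add them without taking absolute values. The ingredients are classical. The inequality $\log s\le s-1$ is the one behind the usual proof of Gibbs' inequality. The integrand $p\log(p/q)+q-p$ that it produces is that of the I-divergence of unnormalized densities [2]. The locally quadratic behavior of the divergence is already in [6]. What we add is the observation that, for a Gaussian likelihood, this integrand obeys a *global* quadratic bound with an absolute constant, and that this gives the whole theorem.

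Section 2 sets up the inverse problem. Section 3 states and proves the estimate. Section 4 uses a step function to test its sharpness and to examine the original argument.

## 2 Statistical inverse problems

Let the unknown parameter $\theta$ belong to a measurable space $\Theta$, equipped with a prior probability measure $\mu$. In [1], $\Theta\subset\mathbb R^d$ and $\mu$ is uniform. The data $m\in\mathbb R^N$ are modeled by

$$
m=u(\theta)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_N), \tag{2.1}
$$

where $\varepsilon$ is independent of $\theta$, $\sigma>0$ is known, and the forward model $u=(u_1,\dots,u_N):\Theta\to\mathbb R^N$ is measurable. The data are fixed throughout. A surrogate is any measurable map $\tilde u_n=(\tilde u_{n,1},\dots,\tilde u_{n,N}):\Theta\to\mathbb R^N$. How it is built plays no role.

With $|\cdot|$ the Euclidean norm, we write

$$
g(t)=e^{-t^2/2},\qquad a(\theta)=\frac{|u(\theta)-m|}{\sigma},\qquad b(\theta)=\frac{|\tilde u_n(\theta)-m|}{\sigma}.
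$$

The exact and approximate posteriors are then

$$
d\pi_{\rm post}=\frac{g(a)}{Z}\,d\mu,\qquad d\tilde\pi^n_{\rm post}=\frac{g(b)}{Z_n}\,d\mu, \tag{2.2}
$$

where $Z=\int g(a)\,d\mu$ and $Z_n=\int g(b)\,d\mu$. Both constants lie in $(0,1]$, and $Z$ does not depend on the surrogate.

Errors on the model and on the posterior are measured by

$$
\|f\|_{L^2(\Theta)}^2=\int f^2\,d\mu,\qquad D_{\rm KL}(P\|Q)=\int\log\frac{dP}{dQ}\,dP .
$$

For a uniform prior, defining the norm with Lebesgue measure instead only divides the constant $C$ below by the volume of $\Theta$.

## 3 Convergence of the posterior distribution

The statement to be proved is the following.

**Proposition 3.1** ([1, Proposition 4.2])**.** *Assume the Gaussian error model (2.1) and a uniform prior on $\Theta$. There is a constant $C>0$, independent of $n$, such that*

$$
\boxed{D_{\rm KL}(\pi_{\rm post}\|\tilde\pi^n_{\rm post})\le C\Big\{\sum_{i=1}^N\|\tilde u_{n,i}-u_i\|_{L^2(\Theta)}\Big\}^2.} \tag{3.1}
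$$

For nonnegative numbers, the sum of the squares is at most the square of the sum. Proposition 3.1, with $C=1/(\sigma^2Z)$, is therefore contained in the next statement.

**Proposition 3.2.** *Assume the Gaussian error model (2.1). For every prior probability measure $\mu$ and all measurable $u,\tilde u_n:\Theta\to\mathbb R^N$,*

$$
\boxed{D_{\rm KL}(\pi_{\rm post}\|\tilde\pi^n_{\rm post})\le \frac1{\sigma^2Z}\sum_{i=1}^N\|\tilde u_{n,i}-u_i\|^2_{L^2(\Theta)}.} \tag{3.2}
$$

### 3.1 Proof of Proposition 3.2

Put $h=b-a$. The triangle inequality gives $|h|\le|\tilde u_n-u|/\sigma$. It is thus enough to prove $Z\,D_{\rm KL}\le\int h^2\,d\mu$, and we may assume that this integral is finite.

We have $g'(t)=-t\,g(t)$ and $g''(t)\le t^2e^{-t^2/2}\le 2/e<1$. Hence, at every point of $\Theta$,

$$
g(a)\log\frac{g(a)}{g(b)}=a\,g(a)\,h+\tfrac12\,g(a)\,h^2, \tag{3.3a}
$$

$$
g(b)-g(a)\le-a\,g(a)\,h+\tfrac12\,h^2, \tag{3.3b}
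$$

the first by expanding $b^2=(a+h)^2$ and the second by Taylor's formula. All these terms are integrable, because $g(t)$ and $t\,g(t)$ are bounded and $h\in L^2(\mu)$.

The inequality $\log s\le s-1$ gives $Z\log(Z_n/Z)\le Z_n-Z=\int\{g(b)-g(a)\}\,d\mu$. Using (2.2), then this bound, then the sum of (3.3a) and (3.3b) with $g\le1$, we obtain

$$
\begin{aligned}
Z\,D_{\rm KL}(\pi_{\rm post}\|\tilde\pi^n_{\rm post})
&=\int g(a)\log\frac{g(a)}{g(b)}\,d\mu+Z\log\frac{Z_n}{Z}\\
&\le\int\Big\{g(a)\log\frac{g(a)}{g(b)}+g(b)-g(a)\Big\}\,d\mu\\
&\le\int h^2\,d\mu .
\end{aligned} \tag{3.4}
$$

This proves Proposition 3.2, and with it Proposition 3.1. ∎

## 4 A step function test case

This section is not needed for the proof above. Take $\Theta=[0,1]$ with the uniform prior, $N=1$, $\sigma=1$ and $m=0$. Fix $z\in(0,1)$, $R\ge0$ and $t>0$, and for $n>1/z$ let

$$
u=R\,\mathbb I_{(z,1]},\qquad \tilde u_n=u+t\,\mathbb I_{[0,1/n]} .
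$$

The surrogate overshoots by a fixed height on a shrinking interval, as in the Gibbs phenomenon. We have

$$
\|\tilde u_n-u\|^2_{L^2(\Theta)}=\frac{t^2}{n},\qquad Z=z+(1-z)g(R),\qquad Z_n=Z-\frac{1-g(t)}{n}.
$$

Every value of $Z$ in $(0,1]$ is attained by some choice of $z$ and $R$. The first line of (3.4) gives, as $n\to\infty$,

$$
\Delta_n:=D_{\rm KL}(\pi_{\rm post}\|\tilde\pi^n_{\rm post})
=\frac{t^2}{2nZ}+\log\frac{Z_n}{Z}
=\frac{t^2/2-1+g(t)}{nZ}+O(n^{-2}). \tag{4.1}
$$

The last numerator is positive, since $e^{-s}>1-s$ for $s>0$.

### 4.1 Sharpness of the estimate

By (4.1),

$$
\lim_{n\to\infty}\frac{\Delta_n}{\|\tilde u_n-u\|^2_{L^2(\Theta)}}=\frac1Z\Big(\frac12-\frac{1-g(t)}{t^2}\Big)>0 .
$$

So the exponent $2$ in (3.1) cannot be increased. As $t\to\infty$, this limit tends to $1/(2Z)$. Hence, whatever the value of $Z$, the factor $1/(\sigma^2Z)$ in (3.2) cannot in general be replaced by $c/(\sigma^2Z)$ with $c<1/2$.

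### 4.2 Comparison with the original argument

The proof in [1] relies on Corollary 4.1 of that paper, which asserts that

$$
\sup_{\theta\in\Theta}|p(\theta)-q(\theta)|\le\sqrt{\tfrac12D_{\rm KL}(p\|q)} . \tag{4.2}
$$

It is obtained by applying Pinsker's inequality to singletons, and is then used for the posterior *densities* in [1, Eq. (4.31)]. Singletons have probability zero under both posteriors, however, and (4.2) is false for densities.

To see this, take $R=0$ above, so that $Z=1$ and the exact posterior density is $p\equiv1$. On $[0,1/n]$, the approximate density $q_n$ equals $g(t)/Z_n$, which tends to $g(t)<1$. The left side of (4.2) therefore stays away from zero, while the right side tends to zero by (4.1).

The intermediate estimate [1, Eq. (4.33)] fails as well. Here it reads

$$
\Delta_n\le\frac12\Big\{\int_0^1\Big|\log\frac{p}{q_n}\Big|\,d\theta\Big\}^2 .
$$

The integral is at most $t^2/(2n)+|\log Z_n|=O(1/n)$. The right side is thus $O(n^{-2})$, whereas $\Delta_n$ is of exact order $1/n$. The conclusion of [1] is nevertheless correct, as Section 3 shows.

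## 5 Conclusions

Under the Gaussian error model (2.1), the KL divergence between the exact and the surrogate posterior is at most $1/(\sigma^2Z)$ times the squared prior-weighted $L^2$ error of the surrogate. The doubled rate comes from one cancellation, that of the linear terms in (3.3a) and (3.3b). Uniformity of the prior, boundedness of the models and convergence of the surrogates are not needed for the inequality. The exponent is optimal, and the constant, as a function of $\sigma$ and $Z$, is optimal up to a factor of two.
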